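\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\out}{\mathrm{out}}

\title{Local Learning Needs Quadratically Many Neurons or a Linear Delay\\ to Do Exact Backpropagation on Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding networks reproduce the weight updates of \emph{backpropagation} (\emph{BP}) on fully connected networks using only local plasticity. Their extensions to convolutional and recurrent networks add up updates across copies of a weight, which no synapse can do. We determine the cost of removing this step, for every local learning rule. Each synapse may compute any piecewise smooth function of the complete histories of its two neurons, and the wiring and the encoding of the weights are unrestricted. Consider a tanh recurrent network with $n$ inputs, units, and outputs. For almost all weights and almost all training sequences of length at least $n^2$, a circuit of $M$ neurons that responds in constant time, and that has absorbed the update of BP $T$ steps after the label, satisfies $MT=\Omega(n^2)$. This trade-off is tight in our model. Thus, eligibility traces of unlimited capacity cannot make online local learning exact. The overhead in neurons is unbounded as soon as both width and sequence length grow. In the worst case, the bound also applies to smooth circuits that only achieve a constant correlation with BP. For a convolutional layer, the optimal number of neurons at constant delay equals, up to constants, the rank of an explicit matrix multiplication tensor. All the lower bounds come from one principle: locality limits the tensor rank of the interaction between a training signal and the next input.
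\end{abstract}

\section{Introduction}

\emph{Predictive coding networks} (\emph{PCNs}) describe cortical processing as the minimization of local prediction errors \cite{rao}. Their learning rule approximates backpropagation (BP) \cite{whittington,millidge}. A variant, \emph{zero-divergence inference learning} (\emph{Z-IL}), reproduces BP exactly on fully connected networks \cite{song}, with two neurons per unit and a constant number of steps per layer. Salvatori et al.\ \cite{source} extended Z-IL to convolutional and many-to-one recurrent neural networks (CNNs and RNNs), with the aim of showing that a brain could run BP on these architectures too.

One step of that extension is not local. The PCN holds a copy of each weight for every image position or sequence element, and the update adds the Hebbian terms of all the copies. So the question behind the work remains: can local plasticity alone do BP on these architectures, at a cost like that of Z-IL?

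For RNNs, this is the problem of temporal credit assignment \cite{lillicrap}. A leading proposal is that synapses keep \emph{eligibility traces}, which a later learning signal turns into weight changes \cite{gerstner,murray,bellec}. On dense RNNs, the known online rules of this kind are approximations, and one may hope that richer traces or a better circuit would make them exact. Counting stored numbers cannot rule this out unless one limits the internal state of a synapse. Counting the distance that errors travel cannot rule it out unless one limits the wiring.

We answer the question with neither restriction. We also make no assumption on where the weights are stored: a circuit is judged only by its predictions after learning. The paper contributes the following results.
\begin{itemize}
\item We bound the tensor rank of the mixed derivative of a prediction, with respect to a training signal and the next input, in every local network (Theorem~\ref{thm:rank}).
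\item We find the optimal number of neurons for exact BP on a convolutional layer with disjoint patches, for all dimensions (Theorem~\ref{thm:cnn}). For square layers, a subpolynomial overhead is possible if and only if the exponent of matrix multiplication is two.
\item Our main result is an unconditional trade-off between neurons and delay for exact BP on almost every RNN (Theorem~\ref{thm:rnn}). It is tight for long sequences (Theorem~\ref{thm:upper}), and a version of it holds for scalar labels.
\item We show that, on some RNNs, every smooth local rule that is far below this trade-off has vanishing correlation with BP (Theorem~\ref{thm:approx}).
\end{itemize}

\section{Preliminaries}

Throughout, \emph{smooth} means infinitely differentiable, and \emph{almost all} refers to Lebesgue measure. BP takes one gradient step per training pair on half the squared error, with learning rate $\alpha>0$. Inner products and norms of matrices and tensors are entrywise.

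\subsection{Local Networks}

A \emph{local network} has $M$ neurons and runs in discrete time. At step $t$, neuron $i$ emits a real activity $z_{i,t}$. Its \emph{history} is $\bar z_{i,t}=(z_{i,1},\dots,z_{i,t})$. Following a fixed schedule, each activity is either clamped to an entry of the data or computed as
\begin{equation}\label{eq:local}
z_{i,t}=\sum_{j=1}^M h_{i,j,t}(\bar z_{i,t-1},\bar z_{j,t-1}).
\end{equation}
The \emph{synaptic functions} $h_{i,j,t}$ need only be \emph{piecewise smooth}: the domain is a countable union of sets, on each of which the function agrees with a smooth function defined on an open superset. This admits rectifiers, thresholds, and rounding. Some regularity is needed to stop one activity from encoding a whole real vector. The synaptic functions may depend on the model to be trained and on its initial weights.

Eq.~\eqref{eq:local} says that a synapse sees only its own two neurons, and that a neuron adds its synaptic inputs. Weights and eligibility traces, however many, are functions of the two histories. A nonlinearity at the cell body takes one extra step, using the term $j=i$. A neuromodulator or a neuron-specific learning signal also takes one extra step, in which the neuron copies that signal into its history. Hence, three-factor rules such as those of \cite{murray,bellec} are covered. A dendritic branch with its own nonlinearity counts as a neuron.

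\subsection{PCNs as Local Networks}

A fully connected PCN has value nodes $x_j$, error nodes $\varepsilon_i$, weights $\theta_{i,j}$, an activation function $f$, and an integration step $\gamma$. At scheduled moments, it performs
\[
\varepsilon_i\leftarrow x_i-\sum_j\theta_{i,j}f(x_j),\qquad
x_j\leftarrow x_j-\gamma\varepsilon_j+\gamma\sum_i f'(x_j)\theta_{i,j}\varepsilon_i,\qquad
\theta_{i,j}\leftarrow\theta_{i,j}+\alpha\varepsilon_i f(x_j).
\]
The weight $\theta_{i,j}$ is a function of the histories of $\varepsilon_i$ and $x_j$, so this is a local network. Adding updates across different synapses, as in \cite{source}, is not an operation provided by Eq.~\eqref{eq:local}.

\subsection{Exact BP and Its Cost}

A local network \emph{does exact BP} on a model if, throughout every training run, its predictions equal those of the model trained with BP. Our constructions meet this definition. Our lower bounds use only the first prediction after the first update.

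Suppose that a training signal arrives at step $t_0$, the next input arrives at step $t_0+T$, and the prediction is read from designated neurons at step $t_0+T+T'-1$. We call $T$ the \emph{delay} and $T'$ the \emph{response time}. Computation before $t_0$ is free. Each result specifies which training signal starts the clock.

The \emph{rank} of a bilinear map $\mathcal L$, or of its three-way tensor of coefficients, is the least $q$ such that $\mathcal L(u,v)=\sum_{k=1}^q\phi_k(u)\psi_k(v)\,o_k$ for linear forms $\phi_k,\psi_k$ and vectors $o_k$. Restricting to subsets of the coordinates does not increase the rank.

\section{The Learning Tensor}

Fix all the data except for two vectors $u$ and $v$. The values clamped in the last $T+T'$ steps may depend smoothly on the training signal $u$. The next input $v$ is clamped at the first of the last $T'$ steps. Let $F(u,v)$ be the prediction. We call the bilinear map $\partial_u\partial_vF$ the \emph{learning tensor}. It records how the training signal changes the response to the next input.

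\begin{theorem}\label{thm:rank}
Consider a local network with $M$ neurons, delay $T$, and response time $T'$.
\begin{enumerate}
\item[(i)] If the synaptic functions are smooth near the arguments that they receive at $(u,v)$, then
\[
\rank\,\partial_u\partial_vF(u,v)\le 3MT'(T+T').
\]
\item[(ii)] In general, suppose that $F$ agrees with a smooth map $G$ on a set $\Omega$. Then, at almost every point of $\Omega$, the bound in (i) holds for $G$, and each coordinate $G_o$ satisfies $\rank\,\partial_u\partial_v(\nabla_vG_o)\le12MT'(T+T')$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:rank}. Let $I$ be the set of the last $T+T'$ steps, and $I'$ that of the last $T'$ steps. Put
\[
A_{i,t}=\partial_uz_{i,t},\qquad B_{i,t}=\partial_vz_{i,t},\qquad Q_{i,t}=\partial_u\partial_vz_{i,t}.
\]
The linear forms $A_{i,t}$ vanish outside $I$, and $B_{i,t}$ and $Q_{i,t}$ vanish outside $I'$. Clamped activities have $Q_{i,t}=0$.

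\smallskip\noindent\textbf{Step 1:} For an unclamped activity with $t\in I'$, apply the chain rule to Eq.~\eqref{eq:local}. It expresses $Q_{i,t}$ as a linear combination of earlier forms $Q_{j,s}$, plus
\[
\sum_{j}\sum_{s\in I}\sum_{s'\in I'}\Big(c^{(1)}A_{i,s}\otimes B_{i,s'}+c^{(2)}A_{j,s}\otimes B_{j,s'}+c^{(3)}A_{i,s}\otimes B_{j,s'}+c^{(4)}A_{j,s}\otimes B_{i,s'}\Big).
\]
The scalars $c^{(1)},\dots,c^{(4)}$ are second derivatives of $h_{i,j,t}$ and depend on $(i,j,t,s,s')$.

\smallskip\noindent\textbf{Step 2:} This sum lies in the span of three families of products of linear forms:
\begin{align*}
&A_{j,s}\otimes B_{j,s'} &&\text{one for each }(j,s,s'),\\
&A_{i,s}\otimes\textstyle\sum_{j,s'}c^{(3)}B_{j,s'} &&\text{one for each }(i,s,t),\\
&\big(\textstyle\sum_{j,s}c^{(4)}A_{j,s}\big)\otimes B_{i,s'} &&\text{one for each }(i,s',t).
\end{align*}
Each family has at most $MT'(T+T')$ members. By induction on $t$, every $Q_{i,t}$ lies in their span. In particular, so does every coordinate of $\partial_u\partial_vF$, which gives the bound.
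\end{proof}

The network may have $M^2$ plastic synapses, but the bound is linear in $M$. For a linear fully connected layer trained on the input $x$, the learning tensor of BP with respect to the label is $(u,v)\mapsto\alpha\,(x\cdot v)\,u$. Its rank is at most the number of outputs, in agreement with the low cost of Z-IL. Shared weights can raise the rank.

\section{Convolutional Neural Networks (CNNs)}

\subsection{CNNs Trained with BP}

Consider a layer that applies $c$ kernels to $P$ patches of $d$ entries each. Let the kernels be the rows of $\rho\in\mathbb R^{c\times d}$, and the patches the columns of $X\in\mathbb R^{d\times P}$. The layer computes $\rho X$. Given the errors $E\in\mathbb R^{c\times P}$ at its output, BP sends back $\rho^\top E$ and performs
\begin{equation}\label{eq:cnn}
\Delta\rho=\alpha EX^\top.
\end{equation}
For a single linear layer with label $S$, we have $E=S-\rho X$. A fully connected layer is the case $P=1$.

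\subsection{CNNs Trained with Local Plasticity}

Let $R(p,q,s)$ be the rank of the product of a real $p\times q$ matrix with a real $q\times s$ matrix. It is symmetric and nondecreasing in its arguments, and at least the product of any two of them. Moreover, $R(n,n,n)=n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication \cite{bcs}. Define
\[
R^*=R\big(P,\ \min\{P,c,d\},\ \max\{c,d\}\big).
\]
In this section, the clock starts when the training pair is presented.

\begin{theorem}\label{thm:cnn}
Every local network that does exact BP on a linear convolutional layer with disjoint patches satisfies $3MT'(T+T')\ge R^*$. Conversely, $O(R^*)$ neurons suffice, with $T$ and $T'$ bounded by an absolute constant.

More generally, consider a CNN with $l_{\max}$ convolutional or fully connected layers, possibly overlapping patches, and piecewise smooth $f$ and $f'$. Some local network with $O(\sum_lR^*_l)$ neurons does exact BP on it with $T,T'=O(l_{\max})$.
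\end{theorem}

\begin{proof}[Proof (Sketch)]
The next prediction contains the term $\alpha EX^\top X'$. Fixing either $X$ or $E$ leaves a matrix product, to which Theorem~\ref{thm:rank} applies. For the converse, an optimal bilinear algorithm is wired into the network. Its products are taken by neurons if $P\ge\min\{c,d\}$. Otherwise, the kernel is spread over Hebbian synapses between two populations. Appendix~\ref{app:cnn} gives the full proof.
\end{proof}

For $P=1$, we recover the $\Theta(c+d)$ neurons of Z-IL. For $P=c=d=n$, the layer has $2n^2$ units, and exact BP with constant $T$ and $T'$ is possible with $n^{2+o(1)}$ neurons \emph{if and only if} $\omega=2$.

\section{Recurrent Neural Networks (RNNs)}

The learning tensor of a convolutional layer is a fixed tensor whose rank is unknown. That of an RNN depends on the weights and on the training sequence. This freedom leads to unconditional bounds.

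\subsection{RNNs Trained with BP}

We use the many-to-one RNN of \cite{source}, with $n$ inputs, $n$ hidden units, $n^{\out}$ outputs, and $f=\tanh$. On a sequence $s_1,\dots,s_N$, it computes
\[
y^0=0,\qquad y^k=w^hf(y^{k-1})+w^xs_k,\qquad y^{\out}=w^yf(y^N).
\]
Let $e=s^{\out}-y^{\out}$ be the error for the label $s^{\out}$. We call the entries of $D^k=\mathrm{diag}(f'(y^k))$ \emph{gates}. BP computes
\begin{equation}\label{eq:bptt}
\delta^N=D^N(w^y)^\top e,\qquad \delta^k=D^k(w^h)^\top\delta^{k+1},
\end{equation}
and performs
\[
\Delta w^x=\alpha\sum_k\delta^ks_k^\top,\qquad \Delta w^h=\alpha\sum_k\delta^kf(y^{k-1})^\top,\qquad \Delta w^y=\alpha\,e\,f(y^N)^\top.
\]
We test whether the update has taken effect by presenting a new sequence that consists of one vector $v$. The updated RNN predicts
\begin{equation}\label{eq:G}
G=(w^y+\Delta w^y)\,f\big((w^x+\Delta w^x)v\big).
\end{equation}
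Any rule that has written the update of BP into the synapses of the RNN passes this test with $T'=O(1)$.

\subsection{RNNs Trained with Local Plasticity}

For $n\ge10$ and $N\ge4$, define
\[
r(n,N)=\min\big\{\,n\sqrt N,\ (n^2+nN)^{2/3},\ n^2\,\big\}.
\]
We have $r(n,N)\ge n\min\{N^{1/3},n\}$, and $r(n,N)=n^2$ for $N\ge n^2$.

\begin{theorem}\label{thm:rnn}
There is an absolute constant $\kappa>0$ such that
\[
MT'(T+T')\ \ge\ \kappa\,r(n,N)
\]
for every local network in each of the following two settings.
\begin{enumerate}
\item[(a)] The RNN has $n^{\out}=n$ outputs, and the clock starts at the label. The weights and $s_1,\dots,s_N$ are fixed outside a null set. The network predicts $G$ on a non-null set of pairs $(s^{\out},v)$.
\item[(b)] The RNN has any number $n^{\out}\ge1$ of outputs, and the clock starts at $s_N$. The weights and $s_1,\dots,s_{N-1}$ are fixed outside a null set. The network predicts $G$ on a non-null set of triples $(s_N,s^{\out},v)$.
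\end{enumerate}
The exceptional null sets do not depend on the local network.
\end{theorem}

\begin{proof}[Proof (Sketch)]
The full proof is in Appendix~\ref{app:rnn}.

\smallskip\noindent\textbf{Step 1:} The inputs control the gates, and the gates route the error in Eq.~\eqref{eq:bptt}. This lets us place an arbitrary $a\times b\times b$ tensor, up to any accuracy, inside the learning tensor of BP, with $a\le b$ and $ab=\Omega(r(n,N))$.

\smallskip\noindent\textbf{Step 2:} The tensors of that format with rank below $ab/3$ satisfy a nontrivial polynomial equation. By Step~1 and analyticity, almost every RNN violates it.

\smallskip\noindent\textbf{Step 3:} Theorem~\ref{thm:rank} turns the rank into a bound on the resources. In (b), the last gates take the role of the error vector, and $\nabla_vG_1$ takes the role of the output.
\end{proof}

In (a), the local network may be designed for the given weights and the given training sequence, and it may compute for arbitrarily long before the label arrives. For long sequences, the bound is optimal.

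\begin{theorem}\label{thm:upper}
Let $n^{\out}=n$ and $3\le T\le n$. For any prescribed sequence lengths, some local network with $O(n^2/T)$ neurons does exact BP on the RNN with delay $T$ after each label. It uses $O(1)$ steps per input vector, and a pause between each prediction and its label.

Hence, for $N\ge n^2$, almost all initial weights, and a sufficiently large constant response time, the optimal number of neurons is $\Theta(n^2/T)$.
\end{theorem}

The construction, in Appendix~\ref{app:upper}, splits each unit into dendritic branches of about $T$ synapses.

\subsection{Approximations of BP}

The obstacle remains if we only ask for a constant correlation with BP. We compare learning tensors at $e=0$ and $v=0$. There, they give the leading-order effect of a small error on the response to a small input.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ with the following property. For $n^{\out}=n\ge10$ and $N\ge4$, there are weights and a training sequence of length $N$ for which $\mathcal L_{\mathrm{BP}}=\partial_e\partial_vG(0,0)$ is nonzero and
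\[
\langle\mathcal L,\mathcal L_{\mathrm{BP}}\rangle\ \le\ C\sqrt\eta\,\ln(8/\eta)\,\|\mathcal L\|\,\|\mathcal L_{\mathrm{BP}}\|,\qquad\text{where }\ \eta=\frac{MT'(T+T')}{r(n,N)}.
\]
Here, $\mathcal L=\partial_e\partial_vF(0,0)$ is the learning tensor of any local network with $\eta\le1$ that is smooth at this point in the sense of Theorem~\ref{thm:rank}(i). The clock starts at the label.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. For $N\ge n^2$, one training sequence defeats all smooth rules with $O(n)$ neurons and constant $T$ and $T'$: their cosine similarity with BP is $O(\log n/\sqrt n)$.

\section{Computational Analysis}

Table~\ref{tab} compares the three architectures. It shows that predicting and learning, which cost the same up to a constant for a fully connected layer, differ by a factor of $n$ for an RNN.

\begin{table}[ht]
\centering
\caption{Cost of exact BP in local networks with constant response time. For the RNN, the clock starts at the label.}\label{tab}
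\begin{tabular}{lccc}
\toprule
Architecture & Neurons & Neurons to learn & Delay to learn with\\
 & to predict & with constant delay & constant neuron overhead\\
\midrule
Fully connected, $n\times n$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(1)$\\
Convolutional, $P=c=d=n$ & $\Theta(n^2)$ & $\Theta(R(n,n,n))$ & from $n^{\omega-2-o(1)}$ to $O(n)$\\
Recurrent, $N\ge n^2$ & $\Theta(n)$ & $\Theta(n^2)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

Replay is a simple way to pay in time. In a convolutional layer, the $P$ pairs of patches and errors can be broadcast to all positions, one pair per step. Every copy of the kernel then accumulates Eq.~\eqref{eq:cnn} by Hebbian plasticity, with delay $O(P)$. In an RNN, unit $i$ can emit $\delta^N_i,\dots,\delta^1_i$ in turn, taking its gates from its own history. Each update is then a function of the two histories at its synapse. This uses $O(n)$ neurons, delay $O(N)$, and no pause.

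The delay can also be read as a bandwidth, since delivering $K$ learning signals to each neuron takes $K$ steps in our model. Thus, on long sequences, an exact three-factor rule on $O(n)$ neurons needs $\Omega(n)$ learning signals per neuron, whatever its traces are. Real-time recurrent learning \cite{williams} makes all $n$ components of the error available to every weight. Up to a constant, this number cannot be reduced.

\section{Related Work}

The closest results are the constructions of exact BP in PCNs \cite{song,source,reverse}. Our theorems quantify the cost of the sums over shared weights in \cite{source}. Baldi and Sadowski \cite{baldi} formalize local rules and argue that deep learning needs a channel that carries information about the targets to the synapses. Zahid et al.\ \cite{zahid} show that specific predictive coding algorithms are no faster than BP. Prada et al.\ \cite{prada} bound the time of credit assignment by the distance that signals must travel. We are not aware of an earlier superlinear bound on the number of neurons that allows unrestricted wiring, synaptic memory, and encoding of the weights.

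For RNNs, online rules with eligibility traces drop nonlocal terms of the gradient \cite{murray,bellec}. Exact traces are cheap when the recurrence is element-wise \cite{zucchet}, and have been combined with predictive coding \cite{potter}. Echo learning obtains exact gradients from the time reversal of Hamiltonian dynamics \cite{dauphin}. Theorem~\ref{thm:rnn} shows that restricting the architecture, or spending extra resources, is unavoidable. For CNNs, the implausibility of weight sharing is discussed in \cite{bartunov}, and its statistical benefit is studied in \cite{lahoti}. Pogodin et al.\ \cite{pogodin} approximately restore it in a sleep phase, which is a long delay in our terms.

Our tools come from algebraic complexity. Truncating a computation at second order to obtain a rank bound is due to Strassen \cite{strassen}. The additional observation in Theorem~\ref{thm:rank} is that the contributions of all synapses can be grouped by neurons. Appendix~\ref{app:rank} uses a local version of the theorem of Baur and Strassen \cite{baur}. Bilinear algorithms have been written as networks before \cite{tschannen}, and weights are treated as vertices of the network in \cite{reverse}. Passing to small blocks of an object with few degrees of freedom is in the spirit of Goldreich and Tal \cite{goldreich}. On the exponent, $\omega<2.372$ is proved in \cite{alman}, and a recent preprint gives $\omega\le9/4$ \cite{openai}. Our proofs use neither value.

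\section{Conclusion}

Local plasticity does exact BP at constant overhead on fully connected networks, but it cannot do so on dense recurrent ones. On long sequences, the number of neurons times the delay must be of the order of the number of weights, however much a synapse remembers. A circuit that does BP on such a network must therefore have many nonlinear compartments, many distinct learning signals, or time for consolidation. For convolutional layers, the corresponding cost is that of matrix multiplication.

These results concern how soon an update takes effect, and they do not exclude slow or batched learning. The approximation bound is a worst-case statement about the leading-order response. The constructions establish optimality within the model and are not proposed as cortical circuits. For $N<n^2$, a gap remains between the lower bound $r(n,N)$ and the upper bound $n\min\{N,n\}$ on the best product $MT$.

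\appendix

\section{Additional Details about the Learning Tensor}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(ii)]
We first treat gradients, and then remove the assumption of smoothness.

\medskip\noindent\textbf{Claim 1:} Under the assumption of (i), $\rank\,\partial_u\partial_v(\nabla_vF_o)\le12MT'(T+T')$.

\smallskip\noindent For $s\in I'$, let $\lambda_{j,s}$ be the derivative of $F_o$ with respect to a perturbation of $z_{j,s}$. At the last step, it is $1$ for the neuron that holds $F_o$, and $0$ for the others. For earlier $s\in I'$, the chain rule gives
\[
\lambda_{j,s}=\sum_i\sum_{t>s}\Big(\lambda_{i,t}\,\partial^{\mathrm{pre}}_sh_{i,j,t}(\bar z_{i,t-1},\bar z_{j,t-1})+\lambda_{j,t}\,\partial^{\mathrm{post}}_sh_{j,i,t}(\bar z_{j,t-1},\bar z_{i,t-1})\Big).
\]
Here, $\partial^{\mathrm{post}}_s$ and $\partial^{\mathrm{pre}}_s$ differentiate with respect to entry $s$ of the first and second argument, respectively. The synaptic functions of clamped activities are taken to be zero.

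Append $T'$ steps in which each neuron $j$ emits its values $\lambda_{j,s}$, in decreasing order of $s$. The $i$-th term of the outer sum depends only on the extended histories of $i$ and $j$, so the result is a smooth local network. In its last step, the neurons on which $v$ was clamped emit $\nabla_vF_o$. Part (i), with response time $2T'$, gives the bound $6MT'(T+2T')\le 12MT'(T+T')$.

\medskip\noindent\textbf{Claim 2:} At almost every point of $\Omega$, all derivatives of $G$ equal those of a local network that has the same $M,T,T'$ and is smooth at that point.

\smallskip\noindent Let $\sigma$ select one piece for each of the finitely many synaptic functions in the run. There are countably many selections. Replacing each function by the smooth extension of its selected piece gives a network whose prediction $F_\sigma$ is defined and smooth on an open set. Every point of $\Omega$ belongs to one of the sets $\Omega_\sigma=\{F_\sigma=G\}$, namely the one for the pieces used at that point.

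The gradient of a smooth scalar function vanishes almost everywhere on its zero set, because the zeros with nonzero gradient form a hypersurface. Apply this to the coordinates of $F_\sigma-G$, and then repeatedly to their partial derivatives. It follows that all derivatives of $F_\sigma$ and $G$ agree almost everywhere on $\Omega_\sigma$. A countable union of null sets is null, which proves the claim.

\medskip Part (i) and the two claims give (ii).
\end{proof}

\section{Proof of the Bounds for CNNs}\label{app:cnn}

\begin{proof}[Proof of Theorem~\ref{thm:cnn}]
Put $k=\min\{P,c,d\}$.

\medskip\noindent\textbf{Claim 1:} Exact BP requires $3MT'(T+T')\ge R^*$.

\smallskip\noindent Present $X$ with the label $S=\rho X+E$, and then $v=X'$. Since the patches are disjoint, $X$ and $X'$ are arbitrary matrices. The prediction must be $G=\rho X'+\alpha EX^\top X'$.

If $c\ge d$, fix $X$ to have $k$ ones on its diagonal and zeros elsewhere, and let $u=E$. Up to zero padding and the factor $\alpha$, the learning tensor multiplies a $c\times k$ matrix by a $k\times P$ matrix. If $c<d$, fix $E$ in the same way, and let $u=X$. The learning tensor then multiplies a $k\times d$ matrix by a $d\times P$ matrix. In both cases, it has rank $R^*$ at every point, and Theorem~\ref{thm:rank}(ii) applies.

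\medskip\noindent\textbf{Claim 2:} With $O(R^*)$ neurons, each of the operations $X\mapsto\rho X$, $E\mapsto\rho^\top E$, and $\rho\leftarrow\rho+\alpha EX^\top$ takes $O(1)$ steps, after any number of earlier updates.

\smallskip\noindent Since $R^*\ge P\max\{c,d\}$, we can afford a neuron for each entry of the inputs and outputs of the first two operations.

\emph{Case $P\ge\min\{c,d\}$.} Here, $R^*=R(c,d,P)\ge cd$. There are linear forms such that
\[
\tr(E^\top\rho X)=\sum_{i=1}^{R^*}\phi_i(\rho)\,\psi_i(X)\,\chi_i(E).
\]
Give each kernel entry a neuron that emits its updates. The current entry is then a function of that neuron's history. Give each $i$ a neuron that emits $\phi_i(\rho)$, $\psi_i(X)$, and $\chi_i(E)$ when they become available, followed by their pairwise products. The matrices $\rho X$, $\rho^\top E$, and $EX^\top$ are the gradients of the displayed expression with respect to $E$, $X$, and $\rho$. Hence, they are fixed linear combinations of these products.

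\emph{Case $P<\min\{c,d\}$.} Take decompositions
\[
X^\top X'=\sum_{j=1}^{R(P,d,P)}\psi_j(X)\psi'_j(X')\,C_j,\qquad
E^\top E'=\sum_{i=1}^{R(P,c,P)}\chi_i(E)\chi'_i(E')\,C'_i,
\]
with fixed $P\times P$ matrices $C_j$ and $C'_i$. Both have at most $R^*$ terms. Use one neuron for each $i$ and one for each $j$. During an update, they emit $\chi_i(E)$ and $\psi_j(X)$. The weight between them starts at zero and follows the local rule
\[
\Delta\theta_{i,j}=\alpha\,\langle C'_i,C_j\rangle\,\chi_i(E)\,\psi_j(X).
\]
Let $\rho_0$ be the initial kernel. Since $\tr(E'^\top EX^\top X')=\langle E^\top E',X^\top X'\rangle$, every update preserves the identity
\[
\tr\big(E'^\top(\rho-\rho_0)X'\big)=\sum_{i,j}\theta_{i,j}\,\chi'_i(E')\,\psi'_j(X')\qquad\text{for all }E',X'.
\]
Differentiating in $E'$ shows that $(\rho-\rho_0)X'$ is a fixed linear combination of the sums $\sum_j\theta_{i,j}\psi'_j(X')$. These sums have the form of Eq.~\eqref{eq:local} once neuron $j$ has emitted $\psi'_j(X')$. Differentiating in $X'$ gives $(\rho-\rho_0)^\top E'$ in the same way. Fixed synapses add $\rho_0X'$ and $\rho_0^\top E'$. This proves the claim.

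\medskip For a deep CNN, connect these modules layer by layer. Copying activities into patches, adding the errors of the copies, applying $f$, and multiplying by $f'$ each take $O(1)$ local steps. The updates are made after the backward pass.
\end{proof}

\section{Proof of the Lower Bound for RNNs}\label{app:rnn}

We parametrize the label by the error $e$. In setting (a), let $u=e$. In setting (b), let $u=(s_N,e)$. In both cases, the change of variables is a diffeomorphism, so it preserves null sets, and the clamped data are smooth in $u$. Let $\pi$ collect the weights and the fixed training inputs. Define
\[
\mathcal T(\pi,u,v)=\partial_u\partial_vG\quad\text{in (a)},\qquad
\mathcal T(\pi,u,v)=\partial_u\partial_v(\nabla_vG_1)\quad\text{in (b)}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:rnn}]
Take $a\le b$ and the block $\mathcal S(\pi,u,v)$ of $\mathcal T$ from Lemma~\ref{lem:program} below. Let $q$ be the largest integer smaller than $ab/3$. The $ab^2$ entries of an $a\times b\times b$ tensor of rank at most $q$ are polynomials in $q(a+2b)\le3bq<ab^2$ variables. So they are algebraically dependent: some nonzero polynomial $\Phi$ vanishes on all such tensors.

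By Lemma~\ref{lem:program}(i), the function $\Phi(\mathcal S(\pi,u,v))$ is not identically zero. It is real analytic on the whole space, so its zero set is null. By Fubini's theorem, for almost every $\pi$, we have $\rank\mathcal T(\pi,u,v)\ge ab/3$ for almost every $(u,v)$.

Fix such a $\pi$, and a local network that predicts $G$ on a non-null set $\Omega$. Some point of $\Omega$ satisfies both this inequality and the conclusion of Theorem~\ref{thm:rank}(ii). Therefore,
\[
12MT'(T+T')\ge ab/3\ge\kappa_0\,r(n,N)/3.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:program}
There is an absolute constant $\kappa_0\in(0,1]$ such that, for $n\ge10$ and $N\ge4$, there are integers $1\le a\le b$ with $ab\ge\kappa_0r(n,N)$ and the following properties.
\begin{enumerate}
\item[(i)] In each setting, $\mathcal T$ has a fixed $a\times b\times b$ block $\mathcal S$ whose values, as $(\pi,u,v)$ varies, are dense in $\mathbb R^{a\times b\times b}$.
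\item[(ii)] In setting (a), every tensor supported on this block is a limit of positive multiples of tensors $\mathcal T(\pi,0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=N-3$. Let $a\le b$ and $m$ be positive integers with $5mb\le n$, to be chosen in Claim~4.

Take disjoint groups $U,V_1,\dots,V_m,W_1,\dots,W_m,Z$ of $b$ hidden units each. At least $b$ indices remain. Let $\Pi$ consist of $a$ of them. Let $w^x$ be diagonal, with ones on the groups and zeros elsewhere. The inputs on $\Pi$ do not affect the states. We call their values $p_k\in\mathbb R^a$ the \emph{probes}, and set $p_k=0$ for $k>K$. The only nonzero blocks of $w^h$ are
\[
w^h_{U,U}=w^h_{U,V_\beta}=w^h_{W_{\beta'},Z}=\mathrm{Id},\qquad w^h_{V_\beta,W_{\beta'}}=L_{\beta',\beta}^\top\qquad(1\le\beta,\beta'\le m),
\]
where the $L_{\beta',\beta}$ are $b\times b$ matrices.

On the groups, any states $y^k$ can be produced by the inputs $s_k=y^k-w^hf(y^{k-1})$. Choose $y^k_Z=0$ for all $k$, and $y^k_U=0$ for $k<N$. The corresponding gates equal $1$. Since $Z$ has no recurrent input, every $s_k$ vanishes on $Z$. The gates of the groups $V_\beta$ and $W_{\beta'}$ can be chosen freely in $(0,1]$.

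\medskip\noindent\textbf{Claim 1:} For $k\le K$, we have $\delta^k_Z=H_k\delta^N_U$, where $H_k=\sum_{\beta,\beta'}D^{k+1}_{W_{\beta'}}L_{\beta',\beta}D^{k+2}_{V_\beta}$.

\smallskip\noindent For $k<N$, Eq.~\eqref{eq:bptt} reads
\[
\delta^k_U=\delta^{k+1}_U,\qquad
\delta^k_{V_\beta}=D^k_{V_\beta}\delta^{k+1}_U,\qquad
\delta^k_{W_{\beta'}}=D^k_{W_{\beta'}}\sum_\beta L_{\beta',\beta}\delta^{k+1}_{V_\beta},\qquad
\delta^k_Z=\sum_{\beta'}\delta^{k+1}_{W_{\beta'}}.
\]
Substitution gives the claim. Note that different matrices $H_k$ use different gates.

\medskip\noindent\textbf{Claim 2:} In both settings, a block of $\mathcal T$ attains, up to a fixed nonzero factor, the tensor with the $b\times b$ slices
\begin{equation}\label{eq:slices}
S_l=\alpha\sum_{k\le K}p_{k,l}H_k,\qquad l=1,\dots,a.
\end{equation}

\noindent In (a), let $w^y$ be diagonal, with ones on $U\cup Z$ and zeros elsewhere, and let $y^N_U=0$. Then $\delta^N_U=e_U$. Since $f(0)=0$ and $f'(0)=1$, Eq.~\eqref{eq:G} shows that $\mathcal T(\pi,0,0)$ is the bilinear map
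\begin{equation}\label{eq:full}
(e,v)\mapsto\alpha\,e\,\big(f(y^N)^\top w^xv\big)+\alpha\,w^y\sum_k\delta^k\,(s_k\cdot v).
\end{equation}
Restrict $v$ to $\Pi$, the error to $U$, and the output to $Z$. The first term vanishes, and the second gives Eq.~\eqref{eq:slices}.

In (b), let the first row of $w^y$ be the indicator of $U\cup Z$, and let $e$ be the first basis vector. Then $\delta^N_U=f'(y^N_U)$. Recall that $y^N_Z=0$ and that all $s_k$ vanish on $Z$. Hence, for $v$ supported on $Z\cup\Pi$,
\[
G_1=\sum_{i\in Z}f\Big(v_i+\sum_{l=1}^a(v_\Pi)_l\,\big(S_lf'(y^N_U)\big)_i\Big)+\text{terms that do not depend on }v_Z.
\]
Changing the entries of $s_N$ on $U$ translates $y^N_U$ and leaves the $S_l$ unchanged. Differentiate with respect to these entries, to $v_\Pi$, and to $v_Z$. Evaluate at $v_\Pi=0$, with all entries of $v_Z$ and $y^N_U$ equal to $1$. The result is $f''(1)^2$ times the tensor in Eq.~\eqref{eq:slices}, and $f''(1)\ne0$.

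\medskip\noindent\textbf{Claim 3:} The tensors in Eq.~\eqref{eq:slices} are dense if $a\le\min\{m^2,K\}$, and also if $2a\lceil b/m\rceil\le K$.

\smallskip\noindent By continuity, it suffices to obtain every tensor with gates in $[0,1]$.

Under the first condition, assign a different pair $(\beta',\beta)$ to each slice $l$, and let $L_{\beta',\beta}$ be the desired slice. In $H_l$, set the gates of $W_{\beta'}$ and $V_\beta$ to $1$, and all other gates to $0$. Then $H_l=L_{\beta',\beta}$. Let $\alpha p_l$ be the $l$-th basis vector for $l\le a$, and let the other probes be zero.

Under the second condition, let $L_{\beta,\beta}$ be the all-ones matrix, and let the other blocks be zero. Then $H_k$ is a sum of $m$ outer products of arbitrary vectors in $[0,1]^b$. In particular, it can be any matrix with entries in $[0,1]$ and at most $m$ nonzero columns. By splitting into positive and negative parts, every real $b\times b$ matrix is a linear combination of $2\lceil b/m\rceil$ such matrices. Give each slice that many indices $k$, and put the coefficients into the probes.

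\medskip\noindent\textbf{Claim 4:} One of these two conditions can be met with $ab=\Omega(r(n,N))$.

\smallskip\noindent Note that $K\ge N/4$. If $N\le n$, choose
\[
m=\big\lfloor\min\{\sqrt K,(n/5)^{1/3}\}\big\rfloor,\qquad a=m^2,\qquad b=\lfloor n/(5m)\rfloor.
\]
Then $m\ge1$, and $m^3\le n/5$ gives $a\le b$. The first condition holds. Moreover, $ab\ge mn/10=\Omega(\min\{n\sqrt N,n^{4/3}\})$, which is $\Omega(r(n,N))$ in this range.

If $N>n$, choose
\[
a=b=\big\lfloor\min\{n/10,(nK/40)^{1/3}\}\big\rfloor,\qquad m=\lfloor n/(5b)\rfloor\ge n/(10b).
\]
Here, $K\ge0.7n$, so $b\ge1$. The second condition holds, as $2b\lceil b/m\rceil\le2b+20b^3/n\le K/2+K/2$. Moreover, $ab=\Omega(\min\{n^2,(nN)^{2/3}\})=\Omega(r(n,N))$. This proves the claim, and with it (i).

\medskip For (ii), start from any of the configurations above in setting (a). Multiply the probes and the blocks $w^h_{W_{\beta'},Z}$ by $\Lambda>0$. The states do not change, because the probes have zero input weights and $y^k_Z=0$. The errors $\delta^k$ outside $Z$ do not change, and $\delta^k_Z$ is multiplied by $\Lambda$ for $k<N$. So Eq.~\eqref{eq:full} equals $\Lambda^2$ times the tensor of Eq.~\eqref{eq:slices}, padded with zeros, plus $O(\Lambda)$. Divide by $\Lambda^2$, let $\Lambda\to\infty$, and use Claim~3.
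\end{proof}

\section{Proof of the Upper Bound for RNNs}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $B=T-2$. Split each row of $w^x$, $w^h$, and $w^y$ into $\lceil n/B\rceil$ blocks of at most $B$ weights, and give each block a \emph{branch} neuron. Add $n$ input, $n$ hidden, $n$ output, and $n$ error neurons, and one auxiliary neuron. The total is $O(n^2/T)$. Each branch will emit the updates of its own weights, so their current values are functions of its history.

\smallskip\noindent\textbf{Prediction:} Each branch adds its weighted inputs, and each hidden or output neuron adds its branches. This takes $O(1)$ steps per input vector.

\smallskip\noindent\textbf{Pause:} The auxiliary neuron copies the current weights and the training sequence into its history, one number per step. Each of these numbers is a function of the history of a single neuron. It then emits, one at a time, the numbers $g_{o,w}=\partial y^{\out}_o/\partial w$ for all outputs $o$ and weights $w$. These are smooth functions of its history. Error neuron $o$ copies the numbers $g_{o,w}$.

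\smallskip\noindent\textbf{Learning:} In the first step, the label is clamped on the error neurons. In the second, they emit $e$. In each of the next $B$ steps, every branch takes one of its weights $w$ and emits $\alpha\sum_og_{o,w}e_o$. The $o$-th term is a function of the history of error neuron $o$, and the sum is the update of BP. The delay is $B+2=T$.

\smallskip Induction on the training pairs shows that the network does exact BP. The matching lower bound is Theorem~\ref{thm:rnn}(a).
\end{proof}

\section{Proof of the Bound for Approximations}\label{app:approx}

Write $g(\eta)=\sqrt\eta\,\ln(8/\eta)$. This function is increasing on $(0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $a$ and $b$ from Lemma~\ref{lem:program}. Take $S$ from Lemma~\ref{lem:sign} below, place it on the block of Lemma~\ref{lem:program}, and pad it with zeros. By Lemma~\ref{lem:program}(ii), there are weights and a training sequence for which $\mathcal L_{\mathrm{BP}}/\|\mathcal L_{\mathrm{BP}}\|$ is within distance $1/n$ of $S/\|S\|$.

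Put $J=3/\kappa_0$. If $J\eta>1$, then $\sqrt J\,g(\eta)\ge1$, and the theorem follows from the Cauchy--Schwarz inequality. Otherwise, let $q=3MT'(T+T')$, so that $q/(ab)\le J\eta\le1$. By Theorem~\ref{thm:rank}(i), the restriction of $\mathcal L$ to the block has rank at most $q$. Its norm is at most $\|\mathcal L\|$. Hence,
\[
\frac{\langle\mathcal L,\mathcal L_{\mathrm{BP}}\rangle}{\|\mathcal L_{\mathrm{BP}}\|}
\le\frac{\langle\mathcal L,S\rangle}{\|S\|}+\frac{\|\mathcal L\|}{n}
\le\Big(C_0\,g(J\eta)+\frac1n\Big)\|\mathcal L\|.
\]
Finally, $g(J\eta)\le\sqrt J\,g(\eta)$, and $1/n\le\sqrt\eta\le g(\eta)$ because $r(n,N)\le n^2$.
\end{proof}

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_0$ such that, for all $a\le b$, some $S\in\{-1,1\}^{a\times b\times b}$ satisfies
\[
\langle S,A\rangle\le C_0\,g\big(q/(ab)\big)\,\|S\|\,\|A\|
\]
for every integer $1\le q\le ab$ and every tensor $A$ of rank at most $q$.
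\end{lemma}

\begin{proof}
Let $D=ab^2$ and $\xi=q/(ab)$. We may assume $\xi\le1/2$, since otherwise Cauchy--Schwarz suffices. We use Warren's theorem \cite{warren}, in the form given in \cite{goldberg}: $L$ real polynomials of degree at most $d$ in $k\le L$ variables have at most $(8\mathrm edL/k)^k$ sign vectors in $\{-1,0,1\}^L$.

Let $\chi(A)$ have the entry $\mathrm{sign}(A_x)$ where $|A_x|>1$, and $0$ elsewhere. For $\rank A\le q$, it is determined by the signs of the $2D$ cubic polynomials $A_x\pm1$. After adding unused variables, these have $3bq=3\xi D$ variables. Hence, $\chi(A)$ takes at most $\Gamma_q=(44/\xi)^{3bq}$ values.

Choose $S$ uniformly at random. If $\chi$ has $s$ nonzero entries, Hoeffding's inequality gives
\[
\Pr\big(\langle S,\chi\rangle>\sqrt{4s\ln\Gamma_q}\,\big)\le\Gamma_q^{-2}.
\]
Since $\sum_q\Gamma_q^{-1}\le\sum_q44^{-3q}<1$, some $S$ avoids these events for all $q$ and all possible $\chi$. Fix such an $S$.

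Put $\ell=4\ln\Gamma_q/D=12\xi\ln(44/\xi)$. If $\ell\ge1$, then $\xi$ is bounded below by an absolute constant, and Cauchy--Schwarz again suffices. So let $\ell<1$ and $A\ne0$. Scale $A$ so that $\|A\|^2=D$, and let $\varphi(t)$ be the fraction of its entries with $|A_x|>t$. Then $\int_0^\infty t\varphi(t)\,dt=1/2$ and $A=\int_0^\infty\chi(A/t)\,dt$. Scaling does not change the rank, so
\[
\frac{\langle S,A\rangle}{\|S\|\,\|A\|}\le\int_0^\infty\min\big\{\sqrt{\ell\varphi(t)},\ \varphi(t)\big\}\,dt.
\]
Split the integral at $1$ and at $\ell^{-1/2}$. The first part is at most $\sqrt\ell$. By Cauchy--Schwarz, the second is at most
\[
\sqrt\ell\,\Big(\int_0^\infty t\varphi(t)\,dt\Big)^{1/2}\Big(\int_1^{\ell^{-1/2}}\frac{dt}t\Big)^{1/2}=\tfrac12\sqrt{\ell\ln(1/\ell)}.
\]
The third is at most $\sqrt\ell\int_0^\infty t\varphi(t)\,dt=\sqrt\ell/2$. Since $\ell\ge\xi$, the total is $O(\sqrt\xi\,\ln(8/\xi))$.
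\end{proof}

\end{document}
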